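\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SOT}{\mathbf{SOT}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calK}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Drift Exponents for Monocular Localisation and Mapping along Exploring Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the drift of a single calibrated camera depends on the number of depth scales at which it tracks landmarks.
The camera follows a bi-Lipschitz path for $T$ frames, correspondences are known, and the bearings carry independent Gaussian noise of a fixed level.
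Suppose that a fixed number $n\ge 20K$ of points may be tracked at a time, with depths in at most $K$ octaves.
For the best arrangement of landmarks, the local minimax mean square errors of scale and position have orders $T^{1/(3^K-1)}$ and $T^{1+1/(2\cdot 3^K-1)}$ respectively.
At small noise, $\Theta(\log\log T)$ simultaneously tracked points are necessary, and when suitably placed sufficient, to hold the scale error below a small constant.
The lower bounds apply to every estimator.
The upper bounds are attained in the non-linear model by a causal observer that uses no velocity input, initial estimate or loop closure, and whose cost per frame is linear in the number of landmarks.
\end{abstract}

\section{Introduction}

A robot that explores with a single camera determines its path only up to a similarity transformation.
It must hand its unit of length from one set of landmarks to the next, and the resulting scale drift is a central difficulty of Visual Simultaneous Localisation and Mapping (VSLAM) \cite{strasdat}.
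When successive motion estimates are chained for $T$ frames, first-order analysis gives scale and attitude errors of order $T^{1/2}$ and a position error of order $T^{3/2}$.
Such accumulation is classical in photogrammetric strips and has been studied for robot odometry in \cite{olson,jiang,knuth}.
The usual remedies are loop closure \cite{strasdat}, an inertial sensor \cite{eqvio}, or learned information about the scene \cite{scalix,sce}.

In the non-linear observer literature, van Goor \textit{et al.}~\cite{source} placed nearby points and bearings at infinity in one projective state-space, with the group $\SOT(3)$ of scaled rotations acting on each landmark.
Their observer has linear complexity and converges almost globally, given exact velocities and persistent excitation of a fixed set of landmarks.
Later designs include \cite{constructive,boughellaba}.
The excitation condition of \cite{source} fails for a robot of bounded speed that leaves its landmarks behind.
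The formulation nevertheless suggests a question about such a robot.
Nearby points are soon lost, and bearings at infinity carry no information on length.
What can be achieved with the depths in between, and how many landmarks does it take?
The value of distant features for attitude is well established; see Civera \textit{et al.}~\cite{civera} and Mair \textit{et al.}~\cite{mair}.
Wudenka \textit{et al.}~\cite{wudenka} derive an indicator of scale drift from a local information matrix.
We are not aware of earlier results that determine the least possible drift over all arrangements of landmarks.

In this paper we answer the question for bi-Lipschitz paths and independent Gaussian bearing noise of level $\sigma\le 1$.
Suppose that at most $n\geq 20K$ points are tracked at a time, with depths in at most $K$ octaves.
We show that the best local minimax mean square errors of scale and of position, at the worst times in $[0,T]$, are
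\[
\min\bigl\{1,\ \sigma^2T^{1/(3^K-1)}\bigr\}
\qquad\text{and}\qquad
\sigma^2T\,(T/\sigma^2)^{1/(2\cdot3^K-1)},
\]
up to a factor $O(n)$, where the second formula assumes $\sigma^2T\ge1$.
Thus each further depth scale roughly cubes the distance over which a given scale accuracy can be held.
In particular, a scene with $O(\log\log T)$ points in view, none tracked for more than $O(\sqrt T)$ frames, allows scale and attitude errors $O(\sigma)$ throughout the journey.
The order $\log\log T$ cannot be reduced.
With the same order of landmarks and longer tracks, the position error is also reduced to $O(\sigma\sqrt T)$, the rate of dead reckoning with a compass and a calibrated odometer.
The upper bounds require that the environment supply landmarks at the right depths and in general position.
The lower bounds hold for every arrangement, even if the attitude is known exactly.

The observer passes the unit of length between widely separated depths.
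This idea is old: it underlies geodetic base extension and the astronomical distance ladder.
We also use classical multiple view geometry \cite{longuet,triggs,hz}, the removal of noise bias from polynomials \cite{stefanski,kukush}, and Le Cam's two-point method \cite{tsybakov}.
The new steps are a nested window argument showing that every scene has a gap in its depths, and a transfer of scale across such a gap that is order-optimal at non-vanishing noise.

Section \ref{sec:prelim} collects notation and two estimation lemmas, and Section \ref{sec:problem} defines scenes and their drift.
Section \ref{sec:lower} derives the lower bounds from an approximate symmetry.
Section \ref{sec:observer} constructs the observer, and Section \ref{sec:rates} optimises the depths to obtain the main results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The Euclidean norm and the operator norm are both written $|\cdot|$.
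For a random quantity $Z$ we write $\|Z\|=(\E|Z|^2)^{1/2}$.
For $z\in\R^3$, the matrix of the cross product with $z$ is $z^\times$, and $\bar z=(z,1)\in\R^4$.
Time intervals consist of integers.
The letters $c,C$ denote positive constants that may change from line to line.
They depend only on the geometric constants $\Lambda$ and $\Gamma$ introduced below, and never on $T,K,n,\sigma$.
We write $a\asymp b$ for $cb\le a\le Cb$.

To \emph{clip} an estimate is to project it onto an interval known to contain the true value.
This does not increase its error or, for a positive interval, the error of its logarithm.
If the endpoints have bounded ratio, then the logarithmic error after clipping is at most $C$ times the relative error before clipping.

\subsection{Similarity Transformations}

A \emph{similarity} is a map $F(z)=A_Fz+o_F$ with linear part $A_F=aO$, where $a>0$ is its \emph{scale} and $O$ is an orthogonal $3\times3$ matrix.
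The linear parts form a group isomorphic to the group $\SOT(3)$ of \cite{source}.
It carries the bi-invariant metric
\[
\dist(aO,a'O')=|\log(a/a')|+|O-O'|,
\]
which satisfies
\begin{equation}\label{eq:metric}
\begin{aligned}
\dist(AB,A'B')&\le\dist(A,A')+\dist(B,B'),\\
|A-A'|&\le\max\{|A|,|A'|\}\dist(A,A').
\end{aligned}
\end{equation}

\subsection{Estimation from Gaussian Data}

Both lemmas in this subsection are forms of standard arguments \cite{tsybakov,stefanski}.

\begin{lemma}\label{lem:twopoint}
Consider two laws of a sequence of independent Gaussian variables of variance $\sigma^2$, whose means differ by at most $\sigma$ in $\ell^2$.
If a real parameter differs by $\Delta$ between the two laws, then every estimator of it has mean square error at least $\Delta^2/16$ under one of them.
\end{lemma}

\begin{proof}
The relative entropy is at most $1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality.
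The two probabilities of an error of at least $|\Delta|/2$ therefore sum to at least $1/2$.
\end{proof}

\begin{lemma}\label{lem:ratio}
Fix a vector polynomial $N$, a scalar polynomial $D$, and a map $\Phi$ that is smooth near a compact set $\calK$.
Let $y_t=\mu_t+\sigma w_t$ for $t$ in a finite set $J$, where $\sigma\le1$, the $w_t$ are independent standard Gaussian vectors, and the $\mu_t$ lie in a fixed bounded set.
Suppose that
\[
D(\mu_t)\ge1\quad(t\in J),\qquad f_J:=\frac{\sum_J N(\mu_t)}{\sum_J D(\mu_t)}\in\calK .
\]
Then there is an estimate $\hat\Phi$, with values in a fixed compact subset of the image of $\Phi$, such that
\[
|\E\hat\Phi-\Phi(f_J)|+\|\hat\Phi-\Phi(f_J)\|^2\le C\sigma^2/|J|.
\]
The mean weight $|J|^{-1}\sum_JD(\mu_t)$ has an estimate in $[1,C]$ with mean square error at most $C\sigma^2/|J|$.
Here $C$ depends only on the fixed data.
\end{lemma}

\begin{proof}
Let $\tilde N=\exp(-\sigma^2\nabla^2/2)N$, which is a finite sum, and define $\tilde D$ likewise.
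Gaussian smoothing acts on polynomials as $\exp(\sigma^2\nabla^2/2)$, so $(\tilde N,\tilde D)(y_t)$ is unbiased for $(N,D)(\mu_t)$.
Its variance is at most $C\sigma^2$.
The average over $J$ thus has an error $e$ with $\E e=0$ and $\E|e|^2\le C\sigma^2/|J|$.

Fix a compact neighbourhood $\calK'$ of $\calK$, a finite union of boxes, near which $\Phi$ is smooth.
If the average of $\tilde D$ is at least $1/2$ and the ratio of the averages lies in $\calK'$, apply $\Phi$ to that ratio.
Otherwise return a fixed value of $\Phi$.
There is a deterministic linear map $\ell$ of norm at most $C$ with
\[
|\hat\Phi-\Phi(f_J)|\le C|e|,\qquad |\hat\Phi-\Phi(f_J)-\ell(e)|\le C|e|^2.
\]
These follow from Taylor's theorem for $|e|\le c$ and from boundedness for $|e|>c$.
Taking expectations proves the first claim.
For the second, clip the average of $\tilde D$.
\end{proof}

\section{Problem Formulation}\label{sec:problem}

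\subsection{Paths and Scenes}

The camera has attitude $R_t\in\SO(3)$ and position $x_t\in\R^3$ at time $t\in\Z$.
The attitudes are arbitrary.
The path is assumed to be \emph{$\Lambda$-exploring} for some $\Lambda\geq1$, meaning that
\begin{equation}\label{eq:exploring}
\Lambda^{-1}|t-s|\le|x_t-x_s|\le\Lambda|t-s|\qquad(s,t\in\Z).
\end{equation}
Such a path may turn at every scale, but it closes no loops.
Its step length is $d_t=|x_t-x_{t-1}|$.

Following \cite{source}, a landmark is either a point $p_i\in\R^3$ or a fixed bearing at infinity.
Landmark $i$ is \emph{live} on a time interval $I_i$, called its \emph{track}, and finitely many landmarks are live at each time.
The \emph{depth} of a point is $|p_i-x_t|$, assumed non-zero on its track.
A \emph{scene} $\Xi$ consists of the poses, the landmarks and the tracks.
It is an \emph{$(n,K)$-scene} if at each time at most $n$ points are live and their depths are covered by $K$ octaves, that is, intervals $[\rho,2\rho]$.
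The octaves may change with time, and bearings at infinity are not counted.

\subsection{System Output}

Let $u_{i,t}=(p_i-x_t)/|p_i-x_t|$ for a point, and let $u_{i,t}$ be a constant unit vector for a bearing at infinity.
The measurements are
\begin{equation}\label{eq:output}
y_{i,t}=R_t^\top u_{i,t}+\sigma w_{i,t},\qquad t\in I_i,
\end{equation}
where the $w_{i,t}$ are independent standard Gaussian vectors in $\R^3$.
The labels $i$ and the level $\sigma\in(0,1]$ are known.
Discarding measurements cannot help an estimator.
Our lower bounds therefore also cover intermittent sightings, provided that a landmark is counted as live from its first sighting to its last.

\subsection{Scale and Position Drift}

Let $\calU(\Xi)$ be the set of scenes obtained from $\Xi$ by changing the poses and the points in such a way that each vector $x_t-x_s$, and each vector $p_i-x_t$ with $t\in I_i$, changes by at most $\alpha$ times its length.
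Here $\alpha\in(0,1/2]$ is a constant depending only on $\Lambda$, small enough for Lemma \ref{lem:exist}.
The local minimax risk of a real function $\psi$ of the scene is
\[
\mathcal R(\Xi,\psi)=\inf_{\hat\psi}\ \sup_{\Xi'\in\calU(\Xi)}\E_{\Xi'}\bigl(\hat\psi-\psi(\Xi')\bigr)^2,
\]
where $\hat\psi$ may use all past and future measurements.
The \emph{scale drift} and the \emph{position drift} are
\[
\calS_T(\Xi)=\max_{0\le t\le T}\mathcal R\Bigl(\Xi,\log\frac{d_t}{d_0}\Bigr),
\qquad
\calP_T(\Xi)=\max_{0\le s,t\le T}\mathcal R\Bigl(\Xi,\ T\frac{|x_t-x_s|}{|x_T-x_0|}\Bigr).
\]
The quantities estimated are invariant under similarities, so no choice of reference frame is involved.
The exponents that govern them will be
\[
\theta_K=\frac1{3^K-1},\qquad \kappa_K=\frac1{2\cdot3^K-1}.
\]

\section{Approximate Symmetry of the VSLAM Problem}\label{sec:lower}

\subsection{Slowly Varying Scalings}

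A constant scaling of the scene leaves the output unchanged.
A scaling that varies over $L$ frames is detected mainly by landmarks whose depths and track lengths are comparable to $L$.
To make this precise, call a set $W$ of $\lfloor L\rfloor$ consecutive times a \emph{window of length $L$}.
It has an \emph{$(h,\rho)$-gap} if every point either is live at no more than $h$ times of $W$, or has depth at least $\rho$ throughout $W$.

\begin{lemma}\label{lem:perturb}
There is a constant $L_*\ge(48\Lambda)^2$ with the following property.
Let $\Xi$ have at most $n$ live points at each time, let $W\subset[0,T]$ be a window of length $L\ge L_*$, and let $0<\epsilon\le c$.
Then some $\Xi'\in\calU(\Xi)$ with the same attitudes changes one of the quantities $\log(d_t/d_0)$, $t\in W$, by at least $c\epsilon$, changes one of the quantities $T|x_t-x_s|/|x_T-x_0|$, $s,t\in W$, by at least $c\epsilon L$, and satisfies
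\begin{equation}\label{eq:costA}
\sum_i\sum_{t\in I_i}|u'_{i,t}-u_{i,t}|^2\le Cn\epsilon^2L .
\end{equation}
If $W$ has an $(h,\rho)$-gap with $h\le L/4$ and $\rho\ge\Lambda L$, then the right side may be replaced by
\begin{equation}\label{eq:costB}
Cn\epsilon^2\Bigl(\frac{h^2}{L}+\frac{L^3}{\rho^2}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Take four tent functions of height one and slope at most $C/L$, with disjoint supports in the middle third of $W$.
Some non-zero linear combination $\lambda_t$ satisfies the three equations $\sum_t\lambda_t(x_t-x_{t-1})=0$.
Normalise it so that $\max_t|\lambda_t|=\lambda_{t_1}=\epsilon$, and define
\[
x'_t=x_t+\delta_t,\qquad \delta_t=\sum_{\tau\le t}\lambda_\tau(x_\tau-x_{\tau-1}).
\]
Then $\delta_t$ vanishes outside the middle third of $W$, and
\begin{align}
|\delta_t-\delta_s|&\le\Lambda\epsilon\min\{|t-s|,L\},\label{eq:first}\\
|x'_t-x'_s-(1+\lambda_s)(x_t-x_s)|&\le C\epsilon|t-s|^2/L.\label{eq:second}
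\end{align}
The lengths $d_0$ and $|x_T-x_0|$ are unchanged, while $d'_{t_1}=(1+\epsilon)d_{t_1}$.
Let $t_2=t_1+\lceil c_0L\rceil$, with $c_0$ small and $L_*$ large.
By \eqref{eq:exploring} and \eqref{eq:second}, the distance $|x_{t_2}-x_{t_1}|$ increases by at least $c\epsilon L$.

It remains to move the points.
For a point $p$, let $t^*$ be a time of least depth on its track.
For every $t$ on the track,
\begin{equation}\label{eq:closest}
|p-x_t|\ge\tfrac12|x_t-x_{t^*}|\ge|t-t^*|/(2\Lambda).
\end{equation}
To obtain \eqref{eq:costA}, put $p'=p+\delta_{t^*}$.
By \eqref{eq:first} and \eqref{eq:closest}, the relative change of $p-x_t$ is at most $C\epsilon\min\{1,L/|t-t^*|\}$, and it is zero unless $t$ or $t^*$ lies in $W$.
The change in the direction of a vector is at most twice its relative change.
Hence the frames in $W$ contribute at most $Cn\epsilon^2L$ to the sum, and a frame at distance $m$ from $W$ contributes at most $Cn\epsilon^2\min\{1,L^2/m^2\}$.
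This gives \eqref{eq:costA}.

Now suppose that $W$ has a gap.
If the track of $p$ lies in $W$ and has at most $h$ times, put
\[
p'=x'_{t^*}+(1+\lambda_{t^*})(p-x_{t^*}).
\]
By \eqref{eq:second} and \eqref{eq:closest}, on this track $p'-x'_t$ differs from $(1+\lambda_{t^*})(p-x_t)$ by at most $C\epsilon(h/L)|p-x_t|$.
The bearing therefore changes by at most $C\epsilon h/L$.
Leave all other points fixed.
If such a point is live at no more than $h$ times of $W$, then its track is not contained in $W$ and misses the middle third, so its bearings are unchanged.
Otherwise its depth on $W$ is at least $\rho$, and its bearings change by at most $C\epsilon L/\rho$.
No bearing changes outside $W$, and summing over at most $nL$ measurements gives \eqref{eq:costB}.

In both constructions every vector in the definition of $\calU(\Xi)$ has relative change at most $C\epsilon\le\alpha$.
\end{proof}

For example, suppose that all tracks of points have at most $h\le T/4$ times.
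Lemmas \ref{lem:twopoint} and \ref{lem:perturb}, with $L=T$ and $\rho=\infty$, give
\begin{equation}\label{eq:short}
\calS_T\ge c\min\{1,\ \sigma^2T/(nh^2)\}.
\end{equation}
This is the familiar random walk of the scale.

\subsection{Gaps in Depth}

\begin{lemma}\label{lem:gap}
Let $L_0\le T$ and $\rho_{K+1}=0$, and suppose that
\begin{equation}\label{eq:gapcond}
L_k\ge L_*,\qquad \rho_k\ge\Lambda L_k,\qquad 48\Lambda\rho_{k+1}\le L_k\qquad(0\le k\le K).
\end{equation}
Then every $(n,K)$-scene has, for some $k\le K$, a window of length $L_k$ in $[0,T]$ with a $(12\Lambda\rho_{k+1},\rho_k)$-gap.
\end{lemma}

\begin{proof}
We construct nested windows $W_k$ of length $L_k$, starting from any $W_0\subset[0,T]$.
At stage $k$ there will be $k$ points that are live throughout $W_k$.
At every time of $W_k$, their depths exceed $4\rho_k$ and differ pairwise by factors greater than two.

Put $h=12\Lambda\rho_{k+1}$ and suppose that $W_k$ has no $(h,\rho_k)$-gap.
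Then some point $p$ is live on an interval $I\subset W_k$ of more than $h$ times, and has depth less than $\rho_k$ somewhere on $W_k$.
Its depth is less than $\rho_k+\Lambda L_k\le2\rho_k$ on all of $W_k$.
At any time of $I$, no two of the $k+1$ points share an octave, and so $k<K$.

By \eqref{eq:exploring}, the depth of $p$ is at least $(h-1)/(2\Lambda)$ at one end of $I$.
Let $W_{k+1}\subset I$ be the window of length $L_{k+1}\le h$ at that end.
On this window the depth of $p$ is at least
\[
6\rho_{k+1}-\tfrac12-\Lambda L_{k+1}>4\rho_{k+1}.
\]
This completes stage $k+1$.
Since the absence of a gap forces $k<K$, the construction ends with a gap.
\end{proof}

\subsection{Lower Bounds on Drift}

\begin{theorem}\label{th:lower}
Let $n,K\ge1$ and $T\ge L_*$.
Every $(n,K)$-scene on a $\Lambda$-exploring path satisfies
\[
\calS_T\ge c\min\{1,\ \sigma^2T^{\theta_K}/n\}.
\]
If $\sigma^2T\ge1$, it also satisfies $\calP_T\ge c\,n^{-1}\sigma^2T(T/\sigma^2)^{\kappa_K}$.
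\end{theorem}

\begin{proof}
In each case we apply Lemma \ref{lem:perturb} with an $\epsilon$ that makes \eqref{eq:costA} or \eqref{eq:costB} at most $\sigma^2$, and then apply Lemma \ref{lem:twopoint}.

For the scale, put $v=T^{\theta_K}L_*^{-3/2}$.
If $v<1$, use \eqref{eq:costA} with $L=L_*$ and $\epsilon=c\sigma/\sqrt n$.
If $v\ge1$, set
\[
L_k=(L_*v)^{3^{K-k}}/v,\qquad \rho_k^2=vL_k^3\qquad(0\le k\le K).
\]
Then $L_K=L_*$ and $L_0=TL_*^{(3-3^K)/2}\le T$, and $\rho_{k+1}^2=L_k/v$ for $k<K$.
The conditions \eqref{eq:gapcond} follow from $L_*\ge(48\Lambda)^2$.
On the window given by Lemma \ref{lem:gap}, the bound \eqref{eq:costB} is at most $Cn\epsilon^2/v$.
Take $\epsilon=c\min\{1,\sigma\sqrt{v/n}\}$.

For the position, put $v=(T/\sigma^2)^{\kappa_K}/L_*$.
If $v<L_*$, use \eqref{eq:costA} with $L=T$ and $\epsilon=c\sigma/\sqrt{nT}$.
If $v\ge L_*$, set
\[
V=Tv,\qquad L_k=Vv^{-3^k},\qquad\rho_k^2=VL_k\qquad(0\le k\le K).
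\]
Then $L_0=T$ and $L_K^2=\sigma^2VL_*^{2\cdot3^K-1}$, so that $L_k\ge L_*\sigma\sqrt V\ge L_*$.
Also $\rho_{k+1}^2=L_k^3/V$ for $k<K$, and $V/L_k\ge L_*$, so \eqref{eq:gapcond} holds.
On the window given by Lemma \ref{lem:gap}, the bound \eqref{eq:costB} is at most $Cn\epsilon^2L_k^2/V$.
The choice $\epsilon=c\sigma\sqrt{V/n}/L_k\le c$ gives $\calP_T\ge c\sigma^2V/n$, as required.
\end{proof}

The two scenes compared have the same attitudes and the same directions of travel.
Theorem \ref{th:lower} therefore remains true when these are given to the estimator exactly.

\section{Observer Design}\label{sec:observer}

\subsection{Ladders of Landmarks}

Let $r$ be a positive multiple of three.
A \emph{layer of size $r$} has, for each $i\in\Z$, a \emph{cluster} of ten points $q_0,\dots,q_9$ with common track $[(i-1)r,(i+1)r)$.
The layer is \emph{$\Gamma$-regular} if every cluster satisfies the following conditions.
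\begin{enumerate}
\item[(R1)] All depths on the track lie in $[r/\Gamma,\Gamma r]$.
\item[(R2)] Put $z_a=(q_a-q_0)/r$. The matrix $(z_1\ z_2\ z_3)$, and the $10\times10$ matrix of the monomials of degree at most two evaluated at $z_0,\dots,z_9$, have determinants of modulus at least $1/\Gamma$.
\item[(R3)] The bearing $u_t$ of each point satisfies $|u_t\times u_{t-r/3}|\ge1/\Gamma$ whenever both times lie on the track.
\end{enumerate}
Condition (R2) says that the first four points are not coplanar and that the ten lie on no quadric.
Condition (R3) is an excitation condition on the time scale of the layer.
A \emph{$\Gamma$-regular ladder} is a scene formed by a $\Gamma$-exploring path and $\Gamma$-regular layers of sizes $r_1<\dots<r_K$.
It has $20K$ live points at each time.

\begin{lemma}\label{lem:exist}
For every $\Lambda$ there are $\Gamma$ and $\alpha$ such that, for any sizes $r_1<\dots<r_K$, every $\Lambda$-exploring path carries a $(20K,K)$-scene $\Xi$ for which all members of $\calU(\Xi)$ are $\Gamma$-regular ladders of these sizes.
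\end{lemma}

\begin{proof}
Fix points $z_0=0,z_1,\dots,z_9$ in the unit ball for which both determinants in (R2) are non-zero.
For cluster $i$ of the layer of size $r$, set $q_a=x_{ir}+r(v+z_a)$, where $v$ is to be chosen within distance one of $(10\Lambda,0,0)$.
All depths on the track lie in $[7\Lambda r,13\Lambda r]$, which is contained in an octave.

Use coordinates with origin $x_{ir}$ and unit $r$, and consider the lines through $x_t$ and $x_{t-r/3}$ for the times in (R3).
These two points are at least $1/(3\Lambda)$ apart, and are $\Lambda$-Lipschitz functions of $t/r\in[-1,1]$.
Inside the ball of radius $20\Lambda$, the $\delta$-neighbourhood of all the lines is therefore covered by $C/\delta$ cylinders of radius $C\delta$, and has volume at most $C\delta$.
For a small constant $\delta$, some choice of $v$ keeps all ten points outside it.
Since $|u_t\times u_{t-r/3}|$ equals the distance to the line times $|x_t-x_{t-r/3}|$, divided by the two depths, this gives (R3).

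A member of $\calU(\Xi)$ changes the relative positions of a cluster and its cameras by at most $C\alpha r$.
For small $\alpha$, all the inequalities persist after enlarging $\Gamma$.
\end{proof}

For the rest of this section the scene is any $\Gamma$-regular ladder.
Put $M=3\lceil3\Gamma^2\rceil$, and assume that the sizes are positive integer powers of $M^2$.

\subsection{Rational Invariants}

For a cluster, write
\[
B=(q_1-q_0\ \ q_2-q_0\ \ q_3-q_0)=aOU,
\]
where $a=|q_1-q_0|\asymp r$, the matrix $O$ is orthogonal, and $U$ is upper triangular with positive diagonal.
The \emph{chart} of the cluster is the similarity $F(z)=q_0+aOz$.
Define
\begin{equation}\label{eq:invariants}
g(z)=\frac{B^\top(z-q_0)}{a^2}=U^\top F^{-1}(z),
\qquad
S_t=\frac{R_t^\top B}{|q_0-x_t|}=\frac{a}{|q_0-x_t|}R_t^\top OU .
\end{equation}
Since $(g(q_1)\ g(q_2)\ g(q_3))=U^\top U$, Cholesky factorisation recovers $U$ smoothly from the values of $g$.

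The \emph{triple} at time $t$ consists of the frames $t$, $t-r/3$ and $t-2r/3$.
We use it either with one cluster, or with a cluster and its successor, always requiring that the three times lie on the tracks used.
Let $\mu_t$ list the noise-free outputs of these points in the triple.
Let $f_t$ list $S_t$, $g(x_t)$ and the values of $g$ at these points, all defined with respect to the first cluster.

\begin{lemma}\label{lem:rational}
In each of the two cases there are polynomials $N,D$, depending only on $\Gamma$, such that
\[
N(\mu_t)=D(\mu_t)f_t,\qquad 1\le D(\mu_t)\le C.
\]
\end{lemma}

\begin{proof}
Number the frames of the triple $1,2,3$ in the order given, and let $P_k=R_k^\top(I\ \ {-x_k})$.
The noise-free output $\mu_{k,a}$ of the point $q_a$ is parallel to $P_k\bar q_a$.
Call a configuration \emph{good} if the three centres are distinct, $q_1\neq q_0$, no point is at a centre or on the line $x_1x_2$, and the points lie on no quadric.
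This is an open condition.
We reconstruct a good configuration by solving homogeneous linear systems, each with a one-dimensional solution space.

\emph{Two views.}
Suppose that $\mu_{2,a}^\top E\mu_{1,a}=0$ for all $a$, and put $E_0=R_2ER_1^\top$.
The polynomial $(z-x_2)^\top E_0(z-x_1)$ vanishes at all the points, and hence identically.
Thus $E_0$ is skew and annihilates $x_2-x_1$.
The solutions $E$ are therefore exactly the multiples of the fundamental matrix of $(P_1,P_2)$.
Take $E\neq0$, let $e$ span $\ker E^\top$, and put $P'_1=(I\ \ 0)$ and $P'_2=(e^\times E\ \ e)$.
This pair has fundamental matrix $E$, and two camera pairs with the same fundamental matrix are projectively equivalent \cite[Result 9.14 and Theorem 9.10]{hz}.
Hence $P'_k\propto P_k\Theta$ for $k=1,2$ and some invertible $\Theta$.
The two lines of sight to $q_a$ are distinct, so the equations $\mu_{k,a}\times P'_kX=0$, $k=1,2$, determine $X_a\propto\Theta^{-1}\bar q_a$.

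\emph{The third view.}
Suppose that $\mu_{3,a}\times PX_a=0$ for all $a$.
The quadratic forms $(P_3X)\times(P\Theta^{-1}X)$ vanish at every $\bar q_a$, and hence identically.
The entries of $P_3X$ are independent linear forms, so unique factorisation shows that $P\Theta^{-1}$ is a multiple of $P_3$.
This determines $P'_3\propto P_3\Theta$.

\emph{The metric.}
As in \cite{triggs}, seek a symmetric $Q$ for which each $P'_kQP_k'^\top$ is a multiple of $I$.
Take $x_1=0$ and write $\Theta Q\Theta^\top=\left(\begin{smallmatrix}Q_0&v\\v^\top&\beta\end{smallmatrix}\right)$.
The first view makes $Q_0$ a multiple of $I$.
For $k=2,3$, the matrix $x_kv^\top+vx_k^\top-\beta x_kx_k^\top$ is then a multiple of $I$ of rank at most two.
It vanishes, so $v=\beta x_k/2$.
Since $x_2\ne x_3$, we obtain $\beta=0$ and $v=0$, which determines $Q$ up to scale.

Let $\pi$ span $\ker Q$.
Normalise the $X_a$, and the kernel vectors of the $P'_k$, by $\pi^\top X=1$.
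They become $\nu\Theta^{-1}\bar q_a$ and $\nu\Theta^{-1}\bar x_k$ with a common $\nu\ne0$.
On their differences, the bilinear form $(Q+\pi\pi^\top)^{-1}$ is a common non-zero multiple of the Euclidean inner product of the corresponding vectors in $\R^3$.
Ratios of its values give $g$.
The columns of $S_t$ are $P'_1(X_a-X_0)/(\mu_{1,0}^\top P'_1X_0)$ for $a=1,2,3$.

Near a given good configuration, each kernel above is spanned by a fixed vector of minors.
So there are polynomials $N_l,D_l$ with $N_l(\mu)=D_l(\mu)f$ near that configuration and $D_l(\mu)\ne0$ at it.
Both $\mu$ and $f$ are analytic on the manifold of all configurations with $q_1\ne q_0$ and no point at a centre.
This manifold is connected, since the excluded sets have codimension three, so the identity holds on all of it.
After translation and division by $r$, the configurations allowed by $\Gamma$-regularity lie in a compact set of good configurations depending only on $\Gamma$.
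Choose finitely many $D_l$ without a common zero on this set, and take a sufficiently large common multiple of $D=\sum D_l^2$ and $N=\sum D_lN_l$.
\end{proof}

If $J$ lies in an interval of $r/3$ times, then its triples are disjoint.
Lemma \ref{lem:ratio} then estimates smooth functions of the $D$-weighted mean of the $f_t$.
Both the bias and the variance are $O(\sigma^2/|J|)$, although every frame has its own unknown pose.

\subsection{Propagation along a Layer}

Let $F_i$ be the chart of cluster $i$ in a layer of size $r$, and let $G_{i,k}=F_i^{-1}F_{i+k}$ for $k\geq0$.

\begin{lemma}\label{lem:chain}
The frames in $[ir,(i+k)r)$ give a similarity $\hat G=\hat G_{i,k}$ estimating $G=G_{i,k}$ with
\[
\|\dist(A_{\hat G},A_G)\|+\|A_{\hat G}-A_G\|\le C\sigma\sqrt{k/r},
\qquad
\|o_{\hat G}-o_G\|\le Ck\sigma\sqrt{k/r}.
\]
\end{lemma}

\begin{proof}
Put $\nu=\sigma^2/r$.
The scale of $G$ is comparable to one and $|o_G|\le Ck$, so if $k\nu>1$ we may take $\hat G$ to be the identity.
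Suppose that $k\nu\le1$.

Clusters $l$ and $l+1$ are both live on the block $[lr,(l+1)r)$.
The similarity $G_{l,1}$ is the chart of the image of cluster $l+1$ under $F_l^{-1}$.
By \eqref{eq:invariants}, it is a smooth function of entries of $f_t$ that do not depend on $t$.
Apply Lemma \ref{lem:ratio} with $J$ the last third of the block.
This gives independent estimates $\hat G_{l,1}$, in a fixed compact set of similarities, with bias and mean square error at most $C\nu$.
Let $\hat G_{i,k}$ be their product.

The matrices $Z_l=A_{F_l}A_{\hat G_{l,1}}A_{F_{l+1}}^{-1}$ are independent and lie in a fixed compact set of linear parts.
Writing $a_l$ for the scale of $Z_l$, Taylor expansion at the identity gives
\[
|\E Z_l-I|+|\E a_l^2-1|+|\E\log a_l|+\E\log^2a_l\le C\nu .
\]
Their product is $Z=A_{F_i}A_{\hat G}A_{F_{i+k}}^{-1}$, and
\[
\E\tr\bigl((Z-I)(Z-I)^\top\bigr)=3\prod_l\E a_l^2-2\tr\prod_l\E Z_l+3\le Ck\nu .
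\]
Also $\E(\sum_l\log a_l)^2\le Ck\nu+C(k\nu)^2$, and the orthogonal factor of $Z$ lies within $2|Z-I|$ of $I$.
Since $\dist(A_{\hat G},A_G)=\dist(Z,I)$ and $|A_{\hat G}-A_G|\le C|Z-I|$, the first bound follows.

Finally, $o_G=\sum_{l=0}^{k-1}A_{G_{i,l}}o_{G_{i+l,1}}$, and the same formula holds for the estimates.
The vectors $o_{\hat G_{i+l,1}}$ and the matrices $A_{G_{i,l}}$ are bounded, so each summand has error at most $C\sqrt{k\nu}$ in the norm $\|\cdot\|$.
\end{proof}

\subsection{Transfer between Layers}

The \emph{current chart} of a layer of size $r$ at time $t$ is $F_{\lfloor t/r\rfloor}$.
Consider consecutive sizes $r<r'$, and mark quantities of the larger layer with a prime.
One step of the camera may produce far less parallax in that layer than the noise.
We therefore compare the layers through two weighted means of camera positions.
Using the product of the two denominators from Lemma \ref{lem:rational} as the weight makes these exactly the same two points for both layers.

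\begin{lemma}\label{lem:link}
Put $b=\sqrt{rr'}$ and $\epsilon=\sigma\sqrt b/r$.
Let $F$ and $F'$ be the current charts at time $t$.
The frames up to time $t$ give a similarity $\hat H$ estimating $H=F'^{-1}F$ with
\[
\|\dist(A_{\hat H},A_H)\|\le C\epsilon,\qquad \|o_{\hat H}-o_H\|\le Cb\epsilon/r' .
\]
\end{lemma}

\begin{proof}
The ratios $b/r=r'/b$ are positive powers of $M$.
Let $W$ be the interval of the form $[kb,(k+1)b)$ immediately before the one containing $t$.
It starts no earlier than $r'\lfloor t/r'\rfloor-b$, and $b\le r'/3$.
The triples of the larger layer at the times of $W$ are therefore disjoint and lie on the track of its current cluster.

Divide $W$ into blocks $[ir,(i+1)r)$, the first having index $i_0$, and let $J_i$ be the last third of block $i$.
For $\tau\in J_i$, use cluster $i$ of the smaller layer and the current cluster of the larger layer, and put
\[
\omega_\tau=D(\mu_\tau)D(\mu'_\tau)\in[1,C].
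\]
By Lemma \ref{lem:rational}, the quantities $\omega_\tau$, $\omega_\tau f_\tau$, $\omega_\tau f'_\tau$ and $\omega_\tau S_\tau'^\top S_\tau$ are fixed polynomials in $(\mu_\tau,\mu'_\tau)$.
Different times $\tau$ use disjoint measurements, so Lemma \ref{lem:ratio} applies to any union of the $J_i$.

Let $m_0$ and $m_1$ be the $\omega$-weighted means of $x_\tau$ over the $J_i$ in the first and the last $b/M$ times of $W$ respectively.
They lie within $\Gamma b/M$ of the camera positions at the two ends of $W$.
Since $M\ge9\Gamma^2$, this gives $|m_1-m_0|\asymp b$.
For $a=0,1$, put $\zeta_a=F_{i_0}^{-1}(m_a)$ and $\zeta'_a=F'^{-1}(m_a)$.

\emph{The means in the larger layer.}
The map $g'$ is affine, so $\zeta'_a$ is a smooth function of the weighted mean of $f'_\tau$ over $b/(3M)$ times.
Lemma \ref{lem:ratio} gives
\begin{equation}\label{eq:far}
\|\hat\zeta'_a-\zeta'_a\|\le C\sigma/\sqrt b=Cb\epsilon/r'.
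\end{equation}

\emph{The means in the smaller layer.}
Let $\bar\omega_i$ be the mean weight on $J_i$, and let $\chi_i$ be the weighted mean of $F_i^{-1}(x_\tau)$ on $J_i$.
Lemma \ref{lem:ratio} gives bounded estimates of both, with error at most $C\sigma/\sqrt r\le C\epsilon$, and the estimated weights lie in $[1,C]$.
Substitute them and the estimates of Lemma \ref{lem:chain} into
\[
\zeta_a=\frac{\sum_i\bar\omega_i\,G_{i_0,i-i_0}(\chi_i)}{\sum_i\bar\omega_i},
\]
where the sums run over the $b/(Mr)$ blocks that define $m_a$.
Each point $G_{i_0,i-i_0}(\chi_i)$ has norm at most $Cb/r$ and is estimated with error at most $Cb\epsilon/r$.
Each normalised weight has an estimate bounded by $Cr/b$, with error at most $Cr\epsilon/b$.
The triangle inequality gives
\begin{equation}\label{eq:near}
\|\hat\zeta_a-\zeta_a\|\le Cb\epsilon/r.
\end{equation}

\emph{The linear part.}
Let $A$ be the linear part of $F'^{-1}F_{i_0}$.
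Its scale is the ratio of $|\zeta'_1-\zeta'_0|\asymp b/r'$ to $|\zeta_1-\zeta_0|\asymp b/r$.
Clip the estimates of both lengths to these ranges.
By \eqref{eq:far} and \eqref{eq:near}, their ratio has logarithmic error at most $C\epsilon$.
The orthogonal factor of $A$ is $O'^\top O$, where $O$ and $U$ now refer to cluster $i_0$.
For $\tau\in J_{i_0}$, equation \eqref{eq:invariants} shows that $U'^{-\top}S_\tau'^\top S_\tau U^{-1}$ equals $O'^\top O$ times a scalar in $[c,C]$.
The same is true of its weighted mean.
Gram--Schmidt orthonormalisation and Lemma \ref{lem:ratio} therefore estimate $O'^\top O$ with error at most $C\sigma/\sqrt r$.
We obtain $\hat A$ of scale comparable to $r/r'$, with $\|\dist(\hat A,A)\|\le C\epsilon$.

\emph{The similarity.}
Let $G=F_{i_0}^{-1}F$, which spans fewer than $2b/r$ completed blocks.
Then $H(z)=\zeta'_0+A(G(z)-\zeta_0)$.
Define $\hat H$ by substituting the estimates.
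The bound on its linear part follows from \eqref{eq:metric} and Lemma \ref{lem:chain}.
Moreover,
\[
o_{\hat H}-o_H=(\hat\zeta'_0-\zeta'_0)+\hat A\bigl(o_{\hat G}-o_G-\hat\zeta_0+\zeta_0\bigr)+(\hat A-A)(o_G-\zeta_0).
\]
Since $|o_G-\zeta_0|\le Cb/r$, each of the three terms is at most $Cb\epsilon/r'$ in the norm $\|\cdot\|$.
\end{proof}

\subsection{Ladder Observer}

For a horizon $T$ with $r_K\le M^2T$, define
\[
b_j=\sqrt{r_jr_{j+1}}\quad(j<K),\qquad b_K=T,\qquad \gamma_j=\sqrt{b_j}/r_j .
\]

\begin{theorem}\label{th:observer}
There is a causal observer, given only $\sigma$, $\Gamma$, the sizes, the cluster labels and the measurements from time $-r_K$ onwards, with the following property.
For every $\Gamma$-regular ladder of these sizes, after one deterministic similarity is applied to the coordinates of the observer, its outputs satisfy
\begin{align}
\|\log(\hat d_t/d_t)\|+\|\hat R_t-R_t\|&\le C\sigma\Bigl(r_1+\sum_{j=1}^K\gamma_j\Bigr),\label{eq:obsscale}\\
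\|\hat x_t-x_t\|&\le C(\sigma r_1)^{2/3}+C\sigma\sum_{j=1}^Kb_j\gamma_j\label{eq:obspos}
\end{align}
for all $0\le t\le T$.
The observer performs $O(K)$ arithmetic operations and square roots per frame, and stores $O(r_K)$ numbers.
\end{theorem}

\begin{proof}
The observer works in the chart $F^\circ$ of cluster $0$ of layer $K$.
For the analysis we map its estimates into the world by $F^\circ$.
Let $F^j(z)=A_jz+o_j$ be the current chart of layer $j$.
Estimate $F^K=F^\circ G_{0,\lfloor t/r_K\rfloor}$ by Lemma \ref{lem:chain}.
Then set $\hat F^j=\hat F^{j+1}\hat H_j$ for $j=K-1,\dots,1$, where $\hat H_j$ estimates $H_j=(F^{j+1})^{-1}F^j$ by Lemma \ref{lem:link}.
After each step, including the first, clip the scale of $\hat F^j$ relative to that of $F^\circ$ to its known range $[cr_j/r_K,Cr_j/r_K]$.
Keep the translation and the orthogonal factor fixed when doing so.

By \eqref{eq:metric},
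\begin{equation}\label{eq:linear}
\|\dist(\hat A_j,A_j)\|\le C\sigma\sum_{i\ge j}\gamma_i,\qquad
|\hat A_j|\le Cr_j,\qquad
\|\hat A_j-A_j\|\le C\sigma r_j\sum_{i\ge j}\gamma_i .
\end{equation}
Lemma \ref{lem:chain} gives $\|\hat o_K-o_K\|\le C\sigma b_K\gamma_K$.
For $j<K$ we have $|o_{H_j}|\le C$ and
\[
\hat o_j-o_j=(\hat o_{j+1}-o_{j+1})+\hat A_{j+1}(o_{\hat H_j}-o_{H_j})+(\hat A_{j+1}-A_{j+1})o_{H_j}.
\]
The middle term has norm at most $C\sigma b_j\gamma_j$.
Since the sizes grow at least geometrically,
\[
\sum_jr_j\sum_{i\ge j}\gamma_i\le2\sum_ir_i\gamma_i\le C\sum_ib_i\gamma_i .
\]
Summing over $j$ therefore yields
\begin{equation}\label{eq:origin}
\|\hat o_1-o_1\|+\|\hat A_1-A_1\|\le C\sigma\sum_jb_j\gamma_j .
\end{equation}
No independence between the layers' estimates is needed here.

It remains to locate the camera in the chart $F^1$.
The triples at the latest $r_1/3$ times, and at time $t-1$, lie on the track of its cluster.
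Apply Lemma \ref{lem:ratio} with $J=\{t\}$ and with $J=\{t-1\}$.
By \eqref{eq:invariants}, this estimates $R_t^\top O$ and the chart coordinates of $x_t$ and $x_{t-1}$ with error at most $C\sigma$.
The step has length comparable to $1/r_1$ in this chart, so its clipped estimate has logarithmic error at most $C\sigma r_1$.
Mapping through $\hat F^1$ and using \eqref{eq:linear} proves \eqref{eq:obsscale}.

For the position, let $J$ consist of the latest $\ell=\min\{r_1/3,\lceil(\sigma r_1)^{2/3}\rceil\}$ times.
Estimate the chart coordinates of the weighted mean of $x_\tau$ over $J$, and let $\hat x_t$ be their image under $\hat F^1$.
The mean lies within $\Gamma(\ell-1)$ of $x_t$.
In addition to a constant multiple of \eqref{eq:origin}, the error is thus at most
\[
\Gamma(\ell-1)+C\sigma r_1/\sqrt\ell\le C(\sigma r_1)^{2/3}.
\]
This proves \eqref{eq:obspos}.

Each layer maintains a bounded number of running sums of fixed polynomials and of running products of similarities.
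The sums over blocks in Lemma \ref{lem:link} are accumulated as the blocks finish.
This costs $O(1)$ operations per layer and frame.
Layer $j$ stores its latest $O(r_j)$ frames to form the triples, and $\sum_jr_j\le2r_K$.
\end{proof}

\section{Optimal Drift Rates}\label{sec:rates}

For a single layer of constant size, Theorem \ref{th:observer} gives the classical errors $\sigma T^{1/2}$ and $\sigma T^{3/2}$.
We now choose the sizes to meet Theorem \ref{th:lower}.
For $j<K$,
\[
\gamma_j=(r_{j+1}/r_j^3)^{1/4},\qquad b_j\gamma_j=(r_{j+1}^3/r_j)^{1/4}.
\]
We may specify arbitrary real sizes $1\le r_1\le\dots\le r_K\le T$.
Round each up to a positive power of $M^2$ and delete repetitions.
Every remaining term in \eqref{eq:obsscale} and \eqref{eq:obspos} then changes by a bounded factor, and the terms with $r_j=r_{j+1}$ disappear.

\begin{theorem}\label{th:main}
Fix a $\Lambda$-exploring path, and let $0<\sigma\le1$, $T\ge L_*$, $K\ge1$ and $n\ge20K$.
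With infima taken over all $(n,K)$-scenes on this path,
\[
c\min\{1,\sigma^2T^{\theta_K}/n\}\le\inf_\Xi\calS_T(\Xi)\le C\min\{1,\sigma^2T^{\theta_K}\}.
\]
The upper bound is attained with depths and track lengths at most $C\sqrt T$.
If $\sigma^2T\ge1$, then also
\[
\frac cn\,\sigma^2T(T/\sigma^2)^{\kappa_K}\le\inf_\Xi\calP_T(\Xi)\le C\sigma^2T(T/\sigma^2)^{\kappa_K}.
\]
The constants depend only on $\Lambda$.
\end{theorem}

\begin{proof}
The lower bounds are Theorem \ref{th:lower}.
For the upper bounds take a scene from Lemma \ref{lem:exist}, so that Theorem \ref{th:observer} applies uniformly on $\calU(\Xi)$.
The estimate $\log(\hat d_t/\hat d_0)$ bounds $\calS_T^{1/2}$ by twice the right side of \eqref{eq:obsscale}, and the estimate zero gives $\calS_T\le C$.
For $\calP_T$, clip $|\hat x_t-\hat x_s|$ and $|\hat x_T-\hat x_0|$, in the observer's coordinates, to $[0,CT/r_K]$ and $[cT/r_K,CT/r_K]$ respectively.
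Taking $T$ times their ratio bounds $\calP_T^{1/2}$ by a constant times the right side of \eqref{eq:obspos}.

For the scale, put $v=T^{\theta_K}$ and
\[
r_j=\min\bigl\{4^jv^{3^j/2-1},\ \sqrt T\bigr\}.
\]
Then $r_1\le4\sqrt v$ and $\gamma_K=\sqrt T/r_K\le\sqrt v$.
Whenever $r_j<r_{j+1}$ we have $r_{j+1}/r_j^3\le4^{1-2j}v^2$, and so $\gamma_j\le2^{1-j}\sqrt v$.
The right side of \eqref{eq:obsscale} is therefore at most $C\sigma\sqrt v$.

For the position, put $v=(T/\sigma^2)^{\kappa_K}$, $V=Tv$ and
\[
r_j=\max\bigl\{4^{j-K}Vv^{-3^{K-j+1}/2},\ \sigma\sqrt V\bigr\}.
\]
These sizes lie in $[1,T]$, and $b_K\gamma_K=T^{3/2}/r_K\le\sqrt V$.
Whenever $r_j<r_{j+1}$ we have $r_{j+1}^3/r_j\le4^{3-2(K-j)}V^2$, and so $b_j\gamma_j\le2^{2-(K-j)}\sqrt V$.
If $r_1$ is the first entry of the maximum, then
\[
(\sigma r_1)^4\le\sigma^4V^4v^{-2\cdot3^K}=\sigma^6V^3,
\]
so $(\sigma r_1)^{2/3}\le\sigma\sqrt V$.
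If it is the second entry, the same conclusion follows from $\sigma\le1\le\sigma\sqrt V$.
The right side of \eqref{eq:obspos} is therefore at most $C\sigma\sqrt V$.
\end{proof}

\begin{corollary}\label{cor:count}
Fix a $\Lambda$-exploring path, a noise level $\sigma$ and a tolerance $\delta$ with $C\sigma^2\le\delta\le c$.
Let $n^*(T)$ be the least $n$ for which some scene on the path, with at most $n$ live points at each time, has $\calS_T\le\delta$.
Then, as $T\to\infty$,
\[
(1-o(1))\log_3\log T\le n^*(T)\le20\log_3\log T+O(1).
\]
Among scenes with at most $\log T$ live points, the least number of octaves that permits $\calS_T\le\delta$ is $(1+o(1))\log_3\log T$.
\end{corollary}

\begin{proof}
For $K=\lceil\log_3(1+\log T)\rceil$ we have $T^{\theta_K}\le e$, and Theorem \ref{th:main} gives both upper bounds.
Conversely, take $\delta$ smaller than the constant in Theorem \ref{th:lower}.
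An $(n,K)$-scene with $\calS_T\le\delta$ then has $T^{\theta_K}\le n/\sigma^2$, and hence
\[
3^K\log(n/\sigma^2)\ge\log T.
\]
This gives the bound on octaves when $n\le\log T$.
Every scene with at most $n$ live points is an $(n,n)$-scene, so $K=n$ gives the bound on $n^*(T)$.
\end{proof}

By \eqref{eq:obsscale}, the ladder used in this proof also keeps the attitude error at $O(\sigma)$.
Its tracks have length $O(\sqrt T)$, which by \eqref{eq:short} is optimal at fixed $\sigma$ up to a factor $O(\sqrt n)$.
With longer tracks, a single ladder controls all three errors.

\begin{corollary}\label{cor:both}
Let $T\ge L_*$ and $\sigma^2T\ge1$.
Every $\Lambda$-exploring path carries a ladder with $O(\log\log T)$ live points on which the observer, after the alignment in Theorem \ref{th:observer}, satisfies
\[
\|\log(\hat d_t/d_t)\|+\|\hat R_t-R_t\|\le C\sigma,\qquad\|\hat x_t-x_t\|\le C\sigma\sqrt T\qquad(0\le t\le T).
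\]
\end{corollary}

\begin{proof}
Take as sizes $\sqrt T$ and the numbers $2^{2^k}$ and $T/2^{2^k}$, for all $k\ge0$ with $2^{2^k}\le\sqrt T$.
Then $r_1=2$ and $r_K=T/2$.
Consecutive sizes satisfy $r_{j+1}\le r_j^2$ and $T/r_j\le(T/r_{j+1})^2$, so that
\[
\gamma_j\le r_j^{-1/4},\qquad b_j\gamma_j\le\sqrt T\,(r_{j+1}/T)^{1/4}\qquad(j<K).
\]
After rounding, both sums are dominated by geometric series.
Finally, $\gamma_K\le C/\sqrt T$ and $(\sigma r_1)^{2/3}\le C\le C\sigma\sqrt T$.
\end{proof}

\section{Conclusion}

This paper has determined the optimal exponents of monocular scale and position drift on exploring paths, as functions of the number of depth octaves in use.
Every scene with few octaves has a window in which a slowly varying scaling is almost a symmetry, and this limits all estimators.
A causal observer of linear complexity meets these exponents on suitable ladders of landmarks.
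At small fixed noise, the number of simultaneously tracked points needed to hold the scale for $T$ frames is therefore of order $\log\log T$.

The bounds leave a factor of order $n$ between them, and the constant in the least number of points is located only between $1$ and $20$.
The upper bounds assume that suitable landmarks exist and are labelled by cluster, that the calibration is exact, and that the noise is independent between measurements.
Selecting a ladder online and allowing systematic tracking errors are not addressed here.

\end{document}
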